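# Why the Liu–West Filter Works, and for How Long

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian learning from a data stream requires a summary of the posterior that does not grow with the data. The Liu–West filter keeps a cloud of particles, shrinks it toward its mean after each observation, and restores its covariance with Gaussian noise. This distorts the posterior at every step, and the cumulative effect has remained unquantified. We determine it for a class of convex models that includes logistic and softmax regression. With infinitely many particles, the filter is consistent and has the asymptotic accuracy of maximum likelihood for every fixed shrinkage factor. With $N$ particles, it recovers the posterior after $t\to\infty$ observations if and only if $t=o(N)$. A moment-matching step extends this range to every power of $N$.

## 1 Introduction

Particle methods update a posterior distribution one observation at a time. For a static parameter, reweighting and resampling eventually leave a single distinct particle. The remedy of West [19] and Liu and West [14] replaces each resampled particle $\theta$ by

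$$\tilde\theta=a\theta+(1-a)m+\sqrt{1-a^2}\,\Sigma^{1/2}\xi,\qquad \xi\sim\mathcal N(0,I),\tag{1}$$

where $m$ and $\Sigma$ are the mean and covariance of the cloud. This move never revisits old data. It has been used for one-pass Bayesian logistic regression [2] and for Hamiltonian learning [9].

The move preserves two moments of the posterior, but it changes the distribution. The survey [10] identifies the resulting bias as difficult to quantify. To our knowledge, even consistency has been open for fixed $a<1$ outside linear Gaussian models.

We settle this question for independent observations and convex, Lipschitz, generalized self-concordant losses. The model may be misspecified. Our results hold for every $a\in[0,1)$ and every nondegenerate Gaussian prior:

- The filter with infinitely many particles converges almost surely to the risk minimizer, without projection or truncation.
- Its total variation distance from the exact posterior is $O(t^{-1/2+\epsilon})$ for every $\epsilon>0$.
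- With $N$ particles and $t\to\infty$, this distance vanishes exactly when $t=o(N)$. Later the estimate freezes, with an error of order $N^{-1/2}$.
- If the new particles are corrected to have the intended mean and covariance, then $N=t^{\epsilon}$ particles suffice.

## 2 Related Works

### 2.1 Particle Methods for Static Parameters

Time-uniform bounds for regularized particle filters use a vanishing bandwidth and a mixing signal [13], and a static parameter does not mix. Carmier et al. [5] analyze kernel regularization in the linear Gaussian case. The closest consistency theorems are those of Gerber and Douc [8] and Chen et al. [6]. They allow nonconvex models, but concern algorithms whose noise decreases on a prescribed schedule. In (1), the noise is set by the cloud itself.

Loss of variance under repeated fitting and sampling is familiar from model collapse [17]. The correction we study is a form of second-order exact sampling [16].

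### 2.2 Gaussian Online Learning

With $a=0$ and infinitely many particles, the method is assumed density filtering. Opper [15] derived its efficiency under the hypothesis that it converges. Theorem 1 proves that hypothesis for our models. Global guarantees for related Newton and Kalman recursions in logistic regression truncate the curvature [3, 7].

Our proof uses generalized self-concordance [1] and the log-determinant argument of Lai and Wei [12]. The deterministic part of (1) is also the averaged mixup map, whose effect on the first two cumulants is computed in [11]. We use the same scaling for cumulants of every order.

## 3 Notations and Preliminaries

The negative log-likelihoods $\ell_1,\ell_2,\dots$ are i.i.d. random $C^2$ functions on $\mathbb R^d$. We assume that, for a constant $G$ and all $\theta,\theta'$,

$$|\nabla\ell(\theta)|\le G,\qquad 0\preceq\nabla^2\ell(\theta)\preceq GI,\qquad \nabla^2\ell(\theta')\preceq e^{G|\theta-\theta'|}\nabla^2\ell(\theta).\tag{2}$$

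In particular, the Hessian is Lipschitz. We also assume that $R(\theta)=\mathbb E[\ell(\theta)-\ell(0)]$ has a minimizer $\theta^*$ with $H=\nabla^2R(\theta^*)\succ0$.

Condition (2) holds for every model $p_\theta(y\mid x)\propto e^{\theta\cdot\phi(x,y)}$ with bounded features and a finite base measure. There the Hessian is the covariance of $\phi$, and $p_{\theta'}/p_\theta\le e^{2\sup|\phi|\,|\theta-\theta'|}$.

The prior $\pi_0$ is a nondegenerate Gaussian, and the exact posterior is $\pi_t\propto e^{-\ell_1-\dots-\ell_t}\pi_0$. We write $\nu^\varphi$ for the probability measure proportional to $e^{-\varphi}\nu$. Fix $a\in[0,1)$ and put $h=\sqrt{1-a^2}$.

**Definition 1 (Liu–West filters).** If $\theta\sim\mu$ has mean $m$ and covariance $\Sigma$, let $K\mu$ be the law of (1). Given $\nu_{t-1}$, put $\mu_t=\nu_{t-1}^{\ell_t}$.

- The *ideal filter* sets $\nu_t=K\mu_t$, with $\nu_0=\pi_0$. We regard this as the case $N=\infty$.
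- The *particle filter* lets $\nu_t$ be the empirical measure of $N$ independent draws from $K\mu_t$. It starts with $N$ draws from $\pi_0$.
- The *matched filter* adds one step. Write the draws as $m+\Sigma^{1/2}z^i$, where $m,\Sigma$ are the moments of $\mu_t$. Replace $z^i$ by $V^{-1/2}(z^i-\bar z)$, where $\bar z,V$ are the empirical mean and covariance of the $z^i$.

In each case, $m_t$ and $\Sigma_t$ denote the mean and covariance of $\nu_t$.

All three filters are affine equivariant, so **all proofs take $\theta^*=0$ and $H=I$**. Convexity then gives $R(\theta)\ge c\min(|\theta|^2,|\theta|)$. Constants $c,C$ may depend on $d$, $a$, the prior and the law of $\ell$, but never on $t$ or $N$. We write $\mathbb E_t$ for expectation given everything up to time $t$.

A density is *$P$-log-concave* if it is $e^{-\theta^TP^{-1}\theta/2}$ times a log-concave function. We use two standard facts [4, 18]. First, the convolution of a $P$-log-concave and a $P'$-log-concave density is $(P+P')$-log-concave. Second, a density $e^{-U}$ with $cI\preceq\nabla^2U\preceq CI$ satisfies the Cramér–Rao and Brascamp–Lieb inequalities

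$$(\mathbb E\nabla^2U)^{-1}\preceq\operatorname{Cov}(\theta)\preceq\mathbb E[(\nabla^2U)^{-1}].\tag{3}$$

We also use a Hájek–Rényi inequality. For martingale differences $X_s$, integrable $Y_s$ and deterministic nondecreasing $w_s>0$, summation by parts and Doob's inequality give

$$\mathbb E\sup_t\frac{|\sum_{s<t}(X_s+Y_s)|}{w_t}\le4\Big(\sum_s\frac{\mathbb E|X_s|^2}{w_s^2}\Big)^{1/2}+2\sum_s\frac{\mathbb E|Y_s|}{w_s}.\tag{4}$$

**Definition 2 (Shape of a cloud).** Let $\nu$ have mean $m$ and covariance $\Sigma\succ0$. Put

$$z=\Sigma^{-1/2}(\theta-m),\qquad\sigma=\|\Sigma\|^{1/2},\qquad M(\nu)=\mathbb E_\nu e^{|z|}.$$

Let $\kappa_j$ be the $j$th cumulant tensor of $z$, let $k_j(\nu)$ be its Euclidean norm, and put $k=k_3+k_4$. We call $\nu$ *$B$-regular* if $M(\nu)\le B$ and, when $N<\infty$, all particles satisfy $|z|\le r_N:=(\log N)^{2/3}$.

Cumulants add over independent sums, so

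$$k_j(K\mu)=a^jk_j(\mu)\qquad(j\ge3).\tag{5}$$

In the next two lemmas, constants may also depend on $B$, $j$ and $p$.

**Lemma 1.** *Suppose that $M(\nu)\le B$ and that $\sigma\le\sigma_0(B)$ is sufficiently small. Put $\mu=\nu^\ell$, $u=\Sigma^{1/2}\nabla\ell(m)$ and $A=\Sigma^{1/2}\nabla^2\ell(m)\Sigma^{1/2}$. Then*

$$\mathbb E_\mu z=-u+O(k\sigma^2+\sigma^3),\qquad\operatorname{Cov}_\mu z=I-\kappa_3[u]-A+O(k\sigma^2+\sigma^3),$$

*where brackets denote tensor contraction. Moreover, $k_j(\mu)\le k_j(\nu)+C\sigma$ and $M(K\mu)\le C_dB^{(1+a)/2}$, where $C_d$ depends only on $d$.*

*Proof.* Put $D=uu^T-A$. Taylor's theorem gives

$$e^{\ell(m)-\ell(\theta)}=1-u\cdot z+\tfrac12z^TDz+O(\sigma^3|z|^3e^{G\sigma|z|}).$$

Hence, for every fixed polynomial $f$,

$$\mathbb E_\mu f=\mathbb E_\nu f-\operatorname{Cov}_\nu(f,u\cdot z)+\tfrac12\operatorname{Cov}_\nu(f,z^TDz)+O(\sigma^3).$$

For $f=z$, the main terms are $-u+\frac12\kappa_3[D]$. For $f=zz^T$, they are $I-\kappa_3[u]+D+\frac12\kappa_4[D]$. This proves both expansions. Every moment changes by $O(\sigma)$, which gives the bound on $k_j$.

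The variable $z^+$ standardized under $\mu$ satisfies $|z^+|\le(1+C\sigma)|z|+C\sigma$. Also $d\mu/d\nu\le(1+C\sigma)e^{G\sigma|z|}$. For small $\sigma$, therefore,

$$\mathbb E_\mu e^{a|z^+|}\le2\,\mathbb E_\nu e^{(1+a)|z|/2}\le2B^{(1+a)/2}.$$

The standardized variable of $K\mu$ is $az^++h\xi$, and the last claim follows. ∎

**Lemma 2.** *Let $\nu$ be a $B$-regular cloud of $N$ particles, with $B\ge B_0(a,d)$ and $\sigma\le\sigma_0(B)$. Let $\nu'$ be the next cloud of the particle or matched filter. Let $\Xi_j$ be the largest deviation from its expectation of an empirical moment of $z^1,\dots,z^N$ of order at most $j$.*

*Conditionally on $\nu$ and $\ell$, we have $\mathbb E\,\Xi_j^p\le CN^{-p/2}$ for all $p\ge2$. Outside an event of probability $O(N^{-p})$ for every $p$,*

$$\Xi_4\le N^{-0.49},\qquad\nu'\text{ is }B\text{-regular},\qquad k_j(\nu')\le a^3k_j(\nu)+C(\sigma+\Xi_j)\quad(j\ge3).\tag{6}$$

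*Proof.* By Lemma 1, the $z^i$ have bounded moments of all orders. Rosenthal's and Markov's inequalities give the claims about $\Xi_j$.

The following also hold outside an event of the stated probability. The Gaussian noises are all at most $(1-a)r_N/8$, so $|z^i|\le(1+a)r_N/2$ for all $i$. The empirical mean of $e^{|z^i|}$ is at most $M(K\mu)+1$, because each $L^p$ norm of $e^{|z^i|}$ is $N^{o(1)}$.

Standardizing the new cloud changes each $|z^i|$ by $o(1)$. Thus the particles stay within $r_N$, and $M(\nu')\le2(C_dB^{(1+a)/2}+1)\le B$.

Finally, $k_j$ is a Lipschitz function of the moments when these are bounded and the covariance is close to $I$. Now apply (5) and Lemma 1. ∎

We call a step *good* if (6) holds. Under the same conditions on $B$ and $\sigma$, every step of the ideal filter is good, with $\Xi_j=0$.

## 4 Consistency of the Ideal Filter

Lemma 1 applies only to a small cloud. The curvature of the losses can vanish at infinity, so we must first exclude that the cloud escapes before it contracts.

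**Theorem 1.** *For the ideal filter, almost surely,*

$$m_t\to\theta^*,\qquad\sup_{t\ge1}\Big(t\|\Sigma_t\|+t^{-1}\|\Sigma_t^{-1}\|+M(\nu_t)+\sqrt t\,k(\nu_t)\Big)<\infty.$$

*Proof.* **Step 1: a decreasing bound on the covariance.** Define

$$P_0=\Sigma_0,\qquad P_t=a^2P_{t-1}+h^2\Sigma_t.$$

By induction, $\mu_t$ is $P_{t-1}$-log-concave and $\nu_t$ is $P_t$-log-concave.

Also by induction, $-\nabla^2\log\nu_t\preceq\lambda_tI$, where $\lambda_t=\|\Sigma_0^{-1}\|+Gt$. Indeed, the hypothesis at time $t-1$ gives this bound for $\mu_t$, so $\Sigma_t\succeq I/\lambda_t$ by (3). Let $q$ be the density of $\mathcal N((1-a)m_t,h^2\Sigma_t)$. A change of variables gives

$$\nu_t(y)=\int\mu_t(\theta+ay)\,q(h^2y-a\theta)\,d\theta.$$

Each integrand times $e^{\lambda_t|y|^2/2}$ is log-convex in $y$, since $a^2+h^2=1$. Integration preserves log-convexity, which completes the induction. With the upper bound in (3), we obtain

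$$I/\lambda_t\preceq\Sigma_t\preceq P_t\preceq P_{t-1}.\tag{7}$$

Under $\nu_t$, the vector $w=P_t^{-1/2}(\theta-m_t)$ is centered and $I$-log-concave, hence sub-Gaussian. Put $L=G/(1-a)$. For any $L$-Lipschitz $\varphi$, the bound $P_t\preceq P_0$ gives $d\nu_t^\varphi/d\nu_t\le Ce^{C|w|}$. Therefore

$$\mathbb E_{\nu_t^\varphi}e^{\lambda|w|}\le C_\lambda\qquad\text{for every }\lambda>0.\tag{8}$$

**Step 2: the total curvature.** Write $P=P_{t-1}$ and $H_t=\nabla^2\ell_t(m_{t-1})$. Since $(I+A)^{-1}\preceq I-A/(1+\|A\|)$ for $A\succeq0$, inequality (3) gives

$$\Sigma_t\preceq\mathbb E_{\mu_t}[(P^{-1}+\nabla^2\ell_t)^{-1}]\preceq P-cP\,\mathbb E_{\mu_t}[\nabla^2\ell_t]\,P.$$

By (2), (8) and Jensen's inequality, $\mathbb E_{\mu_t}\nabla^2\ell_t\succeq cH_t$. Hence

$$P_t\preceq P-cPH_tP,\qquad P_t^{-1}\succeq P^{-1}+cH_t.\tag{9}$$

Put $\eta_t^2=\operatorname{tr}(PH_tP)$ and $\omega_t^2=\operatorname{tr}(PH_t)$. Taking traces and log-determinants in (9), and using (7), yields

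$$\sum_{s\ge1}\eta_s^2\le C,\qquad\sum_{s\le t}\omega_s^2\le C\log(t+1).\tag{10}$$

**Step 3: an exact formula for the mean.** Fix the data and consider the Gaussian chain

$$\theta_0\sim\pi_0,\qquad\theta_s=a\theta_{s-1}+(1-a)m_s+h\Sigma_s^{1/2}\xi_s.$$

Its means satisfy $x_s=ax_{s-1}+(1-a)m_s$, and $\operatorname{Cov}(\theta_t,\theta_s)=a^{t-s}P_s$ for $s\le t$. Let $Q_t$ be its law reweighted by $\exp(-\sum_{s\le t}\ell_s(\theta_{s-1}))$. By induction, $\theta_{t-1}$ has law $\mu_t$ under $Q_t$.

For $s\le t$, the Markov property shows that $\theta_{s-1}$ has law $\nu_{s-1}^\varphi$ under $Q_t$, where

$$\varphi(\theta)=-\log\mathbb E\Big[e^{-\sum_{r=s}^t\ell_r(\theta_{r-1})}\,\Big|\,\theta_{s-1}=\theta\Big].$$

Each step of the chain multiplies a displacement by $a$. So $\varphi$ is Lipschitz with constant $G\sum_{i\ge0}a^i=L$, and (8) applies uniformly in $t$.

Put $g_{s,t}=\mathbb E_{Q_t}\nabla\ell_s(\theta_{s-1})$. Gaussian integration by parts gives

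$$m_t=x_{t-1}-\sum_{s\le t}a^{t-s}P_{s-1}g_{s,t}.$$

We have $x_0=m_0$ and $x_{t-1}-m_{t-1}=a(x_{t-2}-m_{t-1})$. Using the formula at time $t-1$ as well, we get

$$m_t=m_{t-1}-P_{t-1}g_{t,t}-\sum_{s<t}a^{t-s}P_{s-1}(g_{s,t}-g_{s,t-1}).\tag{11}$$

Let $g_s=\nabla\ell_s(m_{s-1})$. By (2), $\nabla\ell_s(\theta)-g_s=\tilde H(\theta-m_{s-1})$ with $0\preceq\tilde H\preceq e^{G|\theta-m_{s-1}|}H_s$. Thus

$$|P_{s-1}(\nabla\ell_s(\theta)-g_s)|\le\|P_{s-1}\tilde H^{1/2}\|\,\|\tilde H^{1/2}P_{s-1}^{1/2}\|\,|w|\le\eta_s\omega_s|w|e^{C|w|},$$

where $w$ is taken at time $s-1$. By (8), $|P_{s-1}(g_{s,t}-g_s)|\le C\eta_s\omega_s$. Now (10), (11) and the Cauchy–Schwarz inequality give

$$m_t=m_{t-1}-P_{t-1}g_t+e_t,\qquad\sum_{s\le t}|e_s|\le C\sum_{s\le t}\eta_s\omega_s\le C\sqrt{\log(t+1)}.\tag{12}$$

**Step 4: convergence.** With $\nabla R$ evaluated at $m_{t-1}$, put

$$D_t=\nabla R^TP_{t-1}\nabla R,\qquad X_t=\nabla R^TP_{t-1}(g_t-\nabla R).$$

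The function $R$ inherits (2), so

$$R(m_t)\le R(m_{t-1})-D_t-X_t+C\,\mathbb E_{t-1}\eta_t^2+G|e_t|.\tag{13}$$

The $X_t$ are martingale differences with $\mathbb E_{t-1}X_t^2\le CD_t$. Almost surely, $\sum X_t$ converges if $\sum D_t<\infty$, and $\sum_{s\le t}(D_s+X_s)\to+\infty$ otherwise. In both cases these last sums are bounded below. By (10), $\sum\mathbb E_{t-1}\eta_t^2<\infty$ almost surely.

Summing (13) therefore gives $|m_t|=O(\sqrt{\log t})$. By (9), (2) and the strong law,

$$P_t^{-1}\succeq c\,e^{-G\max_{s<t}|m_s|}\sum_{s\le t}\nabla^2\ell_s(0)\succeq t^{1-o(1)}I.\tag{14}$$

Hence $\eta_t\omega_t\le C\|P_{t-1}\|^{3/2}$ is summable, and so is $|e_t|$. Since $R\ge0$, inequality (13) now shows that $\sum D_t<\infty$ and that $R(m_t)$ converges. In particular, $m_t$ is bounded.

By (7), $D_t\ge c|\nabla R(m_{t-1})|^2/t$. So a subsequence of $m_t$ tends to $0$, the limit of $R(m_t)$ is $0$, and $m_t\to0$.

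Returning to (14) gives $\sup_tt\|P_t\|<\infty$. With (7) and (8), this bounds $t\|\Sigma_t\|$, $t^{-1}\|\Sigma_t^{-1}\|$ and $M(\nu_t)$. Finally, Lemma 1 and (5) give $k(\nu_{t+1})\le a^3k(\nu_t)+O(t^{-1/2})$. ∎

By (12), the mean follows stochastic gradient descent with the decreasing preconditioner $P_t$. The accumulated error is too small to carry it into a region without curvature.

## 5 Asymptotic Exactness of the Filters

Put $S_t=\sum_{s\le t}\nabla\ell_s(\theta^*)$. Then $\bar\theta_t=\theta^*-H^{-1}S_t/t$ is the usual first-order expansion of the maximum likelihood estimator.

**Theorem 2.**

1. *For the ideal filter, almost surely and for every $\epsilon>0$,*
$$|m_t-\bar\theta_t|=O(t^{-1+\epsilon}),\qquad\|t\Sigma_t-H^{-1}\|+\mathrm{TV}(\nu_t,\pi_t)=O(t^{-1/2+\epsilon}).$$
2. *For the particle filter, let $N\to\infty$ and $t=t_N\to\infty$ with $t=o(N)$. Then, in probability,*
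$$\sqrt t\,|m_t-\bar\theta_t|+\|t\Sigma_t-H^{-1}\|+\mathrm{TV}(K\nu_t,\pi_t)\to0.$$
3. *For the matched filter, the conclusion of part 2 holds whenever $t_N\to\infty$ and $t_N\le N^p$ for some fixed $p$.*

*Proof.* Write $\Lambda_t=\Sigma_t^{-1}$ and $b_t=\Lambda_tm_t$. We track the errors

$$\Delta_t=\Lambda_t-tI,\qquad\beta_t=b_t+S_t.$$

**Step 1: initialization.** Fix $\delta>0$. By Theorem 1, there is a deterministic $B\ge\max(1,B_0)$ with the following property. For every $\epsilon_0\in(0,1)$ and all large $t_0$, with probability greater than $1-\delta$,

$$M(\nu_{t_0})<B,\quad k(\nu_{t_0})<Bt_0^{-1/2},\quad(t_0/B)I\prec\Lambda_{t_0}\prec Bt_0I,\quad|m_{t_0}|<\epsilon_0^2.\tag{15}$$

For fixed $t_0$ and large $N$, the same is true of the other two filters. To see this, condition on the data. At each fixed time, integrals of continuous functions of at most exponential growth converge in probability to their ideal values. This follows by induction: reweighting, $K$ and matching are continuous for this convergence, and sampling adds a conditional variance $O_P(1/N)$. The same induction gives $\max_i|\theta^i|=O_P(\sqrt{\log N})$. We may therefore include $B$-regularity in (15).

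Set $\rho=t_0$ if (15) fails. Otherwise, let $\rho$ be the first $t>t_0$ at which the step is not good or one of the following fails:

$$\frac t{2B}I\preceq\Lambda_t\preceq2BtI,\qquad|m_t|\le\epsilon_0(t_0/t)^{1/3}.\tag{16}$$

In Steps 2 and 3, constants depend on $B$ but not on $\epsilon_0$ or $t_0$.

**Step 2: increments.** Let $t_0\le t<\rho$. Drop the index $t$, put $\ell=\ell_{t+1}$, and mark quantities after reweighting by $+$. Define

$$\chi=1+k\sqrt t,\qquad v=|m|+t^{-1/2},\qquad\zeta=\Lambda^{1/2}\kappa_3[u]\Lambda^{1/2}.$$

Here $\sigma\asymp t^{-1/2}$. The matrix $\zeta$ is linear in $\nabla\ell(m)$, so $|\zeta|\le C\chi$ and $|\mathbb E_t\zeta|\le C\chi|m|$. Lemma 1 gives

$$\Lambda^+=\Lambda+\nabla^2\ell(m)+\zeta+O(\chi t^{-1/2}),\qquad m^+=m-\Sigma\nabla\ell(m)+O(\chi t^{-2}).$$

Multiply these and use $\nabla\ell(m)-\nabla^2\ell(m)m=\nabla\ell(0)+O(|m|^2)$. This yields

$$b^+=b-\nabla\ell(0)+\zeta m+O(\chi v^2).$$

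For the ideal and matched filters, $\Lambda_{t+1}=\Lambda^+$ and $b_{t+1}=b^+$. For the particle filter, put

$$W=(\Lambda^+)^{1/2}\Big(\frac1N\sum_iz^i(z^i)^T-I\Big)(\Lambda^+)^{1/2}.$$

Both $W$ and $\bar z$ are centered given $\ell$. On a good step, inverting the empirical covariance gives

$$\Lambda_{t+1}=\Lambda^+-W+O(t\,\Xi_2^2),\qquad b_{t+1}=b^+-Wm^++(\Lambda^+)^{1/2}\bar z+O(tv\,\Xi_2^2).$$

Thus, on a good step, $\Delta_{t+1}-\Delta_t=X_t+Y_t$ and $\beta_{t+1}-\beta_t=X_t'+Y_t'$. The martingale differences are

$$X_t=\nabla^2\ell(0)-I+\zeta-\mathbb E_t\zeta-W,\qquad X_t'=(\zeta-\mathbb E_t\zeta)m-Wm^++(\Lambda^+)^{1/2}\bar z.$$

Set $Y_t,Y_t'$ to zero on a bad step, and set all four to zero for $t\ge\rho$. In the conditional $L^2$ norm $\|\cdot\|_t$,

$$\begin{aligned}\|X_t\|_t&\le C(\chi+t/\sqrt N),&\|Y_t\|_t&\le C(\chi v+t/N),\\\|X_t'\|_t&\le C(\chi+t/\sqrt N)\,v,&\|Y_t'\|_t&\le C(\chi v+t/N)\,v.\end{aligned}\tag{17}$$

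For the ideal and matched filters, the sampling terms and the terms containing $N$ are absent, and (17) holds pathwise. Iterating (6) gives $\mathbb E[\chi_t^2\mathbf 1_{t<\rho}]\le C$ for $t\le N$.

**Step 3: the filter stays in (16).** Put $w_t=\epsilon_0t_0^{1/3}t^{2/3}$ and take $t_0\ge\epsilon_0^{-2}$, so that $v_t\le2w_t/t$ before $\rho$. Apply (4) to $\Delta$ with weights $t$, and to $\beta$ and $S$ with weights $w_t$. For $\gamma\in(0,1]$, this gives

$$\mathbb E\sup_t\Big(\frac{|\Delta_t-\Delta_{t_0}|}t+\frac{|\beta_t-\beta_{t_0}|+|S_t-S_{t_0}|}{w_t}\Big)\le C\Big(\epsilon_0+\frac1{\epsilon_0\sqrt{t_0}}+\sqrt\gamma\Big).$$

The supremum is over $t_0\le t\le\rho\wedge\gamma N$, omitting a final bad step.

Suppose that the supremum and $\epsilon_0$ are small enough in terms of $B$. Then (16) cannot fail, because

$$\Lambda_t=\Lambda_{t_0}+(t-t_0)I+\Delta_t-\Delta_{t_0},\qquad|b_{t_0}|\le B\epsilon_0w_{t_0}.$$

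By Lemma 2, bad steps have total probability $o(1)$. Choose $\epsilon_0$, then $t_0$, then $\gamma$. For all large $N$ we obtain

$$\mathbb P(\rho\le\gamma N)\le2\delta.\tag{18}$$

For the ideal filter, the same argument gives $\mathbb P(\rho<\infty)\le2\delta$. From now on, constants may depend on $\epsilon_0$ and $t_0$.

**Step 4: means and covariances.** Before $\rho$ we have $v_t\le Ct^{-1/3}$. Put $q_t=\max_{t_0\le s\le t}\|sv_s\mathbf 1_{s<\rho}\|_{L^2}$. For $t\le\gamma N$, summing (17) gives

$$\|\Delta_t\mathbf 1_{t<\rho}\|_{L^2}\le C\big(t^{2/3}+t\sqrt{t/N}\big),\qquad\|\beta_t\mathbf 1_{t<\rho}\|_{L^2}\le C\big(t^{1/3}+q_t\sqrt{t/N}\big).$$

Since $sv_s\le2B(|\beta_s|+|S_s|)+\sqrt s$, decreasing $\gamma$ if necessary gives

$$q_t\le C\sqrt t.\tag{19}$$

As $\delta$ is arbitrary, $\Delta_t/t\to0$ and $\beta_t/\sqrt t\to0$ in probability when $t\to\infty$ and $t=o(N)$. The identity $m_t=(tI+\Delta_t)^{-1}(\beta_t-S_t)$ gives the claims about $m_t$ and $\Sigma_t$ in part 2.

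For the ideal filter, $\chi_t$ is bounded on $\{\rho=\infty\}$. A martingale with predictable variation $V_t$ is almost surely $O(1+V_t^{1/2+\epsilon})$. So (17) first gives $\beta_t=O(t^{1/3})$, and hence $v_t=O(t^{-1/2+\epsilon})$. A second application gives $\Delta_t=O(t^{1/2+\epsilon})$ and $\beta_t=O(t^{2\epsilon})$. These imply the rates for $m_t$ and $\Sigma_t$ in part 1.

For the matched filter, the preceding argument covers times up to $t_1=\lceil\sqrt N\rceil$. After $t_1$, replace (16) by

$$(t/2)I\preceq\Lambda_t\preceq2tI,\qquad|m_t|\le N^{0.1}t^{-1/2}.$$

Before stopping, (6) gives $\chi_t\le CN^{-1/4}\sqrt t$. Hence

$$|X_t|\le CN^{-1/4}\sqrt t,\qquad|Y_t|+|X_t'|\le CN^{-0.15},\qquad|Y_t'|\le CN^{-0.05}t^{-1/2}.$$

Apply (4) with weights $t$ and $\sqrt t$, using $\sum_{t\le N^p}1/t=O(\log N)$. Uniformly up to stopping or time $N^p$, we get $\Delta_t/t=o_P(1)$, $\beta_t/\sqrt t=o_P(1)$ and $S_t/\sqrt t=O_P(\sqrt{\log N})$. So the new conditions fail with probability $o(1)$, and the claims about $m_t$ and $\Sigma_t$ in part 3 follow.

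**Step 5: total variation.** Almost surely, $S_t$ and $\sum_{s\le t}(\nabla^2\ell_s(0)-I)$ are $O(\sqrt{t\log t})$. For small $\epsilon$, Taylor's theorem gives

$$-\log\pi_t(\theta)=\text{const}+\tfrac t2|\theta-\bar\theta_t|^2+O(t^{-1/2+3\epsilon})\qquad(|\theta|\le t^{-1/2+\epsilon}).$$

By convexity, the mass outside this ball is $O(e^{-ct^{2\epsilon}})$. Therefore

$$\mathrm{TV}\big(\pi_t,\mathcal N(\bar\theta_t,I/t)\big)=O(t^{-1/2+3\epsilon}).\tag{20}$$

It remains to compare each filter with $\mathcal N(m_t,\Sigma_t)$. In parts 2 and 3, iterating (6) gives $k_j(\nu_t)\to0$ in probability for each $j\ge3$. By the method of moments, the standardized cloud converges weakly to $\mathcal N(0,I)$ in probability. After applying $K$, Scheffé's lemma gives convergence in total variation.

For part 1, consider the Zolotarev distance

$$d_3(\nu)=\sup_{\|\nabla^3f\|_\infty\le1}|\mathbb E_\nu f(z)-\mathbb Ef(\xi)|.$$

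The first two moments agree, so we may take $f$ to vanish to second order at $0$. Reweighting and standardizing then change $d_3$ by $O(\sigma)$. Differentiating $z\mapsto\mathbb Ef(az+h\xi)$ shows that $d_3(K\mu)\le a^3d_3(\mu)$. Thus $d_3(\mu_t)=O(t^{-1/2})$.

When $f$ is an indicator, this smoothed function has third derivative at most $C/h^3$. Hence $\mathrm{TV}(\nu_t,\mathcal N(m_t,\Sigma_t))\le Cd_3(\mu_t)$. ∎

In each regime of Theorem 2, $\sqrt t(m_t-\theta^*)$ converges in law to $\mathcal N(0,H^{-1}JH^{-1})$, where $J=\operatorname{Cov}\nabla\ell(\theta^*)$. For a well-specified model, this is the Cramér–Rao covariance. The shrinkage factor has no effect at first order.

## 6 The Necessary Number of Particles

**Theorem 3.** *Consider the particle filter as $N\to\infty$.*

1. *If $t/N\to\tau\in(0,\infty]$, then*
$$\limsup\mathbb E\min\{t\operatorname{tr}(H\Sigma_t),d\}\le d\,\frac{\tau}{e^\tau-1},$$
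*where the right side is $0$ for $\tau=\infty$. In particular, $\mathrm{TV}(K\nu_t,\pi_t)$ does not tend to $0$ in probability.*
2. *We have $\sup_{t\ge N}|m_t-\theta^*|=O_P(N^{-1/2})$. With probability tending to one, $m_\infty=\lim_tm_t$ exists.*
3. *There is $c>0$ such that $\liminf_N\mathbb P(|m_\infty-\theta^*|\ge cN^{-1/2})\ge c$.*

*Proof.* Put $s_t=\operatorname{tr}\Sigma_t$. Fix $\delta$, take $\gamma$ as in (18) and (19), and put $t_1=\lfloor\gamma N\rfloor$. We may take $\gamma$ arbitrarily small. With probability at least $1-3\delta$, the cloud at time $t_1$ is $B$-regular and

$$s_{t_1}\asymp1/N,\qquad|m_{t_1}|\le C/\sqrt N,\qquad k(\nu_{t_1})\le CN^{-0.49}.$$

The constants here depend on $\delta$ and $\gamma$. Condition on such a history. Let $\rho$ now be the first $t>t_1$ at which the step is bad, or $s_t>N^{-0.9}$, or $|m_t|>N^{-0.4}$, or $t=N^2$.

**Step 1: increments.** Before $\rho$, (6) gives $k+\sigma\le CN^{-0.45}$. Also $\nabla^2R(m_t)=I+O(N^{-0.4})$ and $\mathbb E_t\kappa_3[u]=O(N^{-1.3})$. The empirical covariance of $N$ draws has expectation $(1-1/N)\Sigma^+$. Lemmas 1 and 2 therefore give

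$$\mathbb E_ts_{t+1}=\Big(1-\frac1N+O(N^{-1.3})\Big)s_t-\operatorname{tr}\Sigma_t^2,\qquad\mathbb E_t(s_{t+1}-s_t)^2\le\frac{Cs_t^2}N,\tag{21}$$

$$m_{t+1}=m_t-\Sigma_t\nabla\ell_{t+1}(m_t)+U_t+O(N^{-0.45}s_t^{3/2}).\tag{22}$$

The sampling error $U_t=(\Sigma^+)^{1/2}\bar z$ is centered given $\ell_{t+1}$. It satisfies $\mathbb E_t|U_t|^2=(1+o(1))s_t/N$ and $\mathbb E_t|U_t|^4\le Cs_t^2/N^2$.

**Step 2: times up to $N^2$.** By (21), $s_{t\wedge\rho}$ is a supermartingale, and for $t_1\le r<\rho$,

$$\mathbb E_r\sum_{r\le t<\rho}s_t\le2Ns_r.\tag{23}$$

So $\sup_{t_1\le t\le\rho}s_t=O_P(1/N)$ and $\sum_{t_1\le t<\rho}s_t=O_P(1)$. Since $\nabla R(m)=m+O(|m|^2)$, equation (22) gives

$$\mathbb E_t|m_{t+1}|^2\le|m_t|^2+Cs_t(s_t+1/N).$$

The last terms sum to $O_P(1/N)$. Stop before their sum exceeds a large multiple of $1/N$ and apply the supermartingale maximal inequality. This gives $\sup_{t_1\le t\le\rho}|m_t|^2=O_P(1/N)$.

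Hence $\rho=N^2$ with probability tending to one. By (21) and Markov's inequality, we also have $s_{N^2}\le e^{-N/4}$ with probability tending to one.

**Step 3: later times.** Every particle lies within $\sqrt{Ns_t}$ of $m_t$. While $s_t\le N^{-9}$, the weights are therefore within a factor $1+O(N^{-4})$ of uniform. Consequently,

$$\mathbb E_ts_{t+1}\le\Big(1-\frac1{2N}\Big)s_t,\qquad\mathbb E_t|m_{t+1}-m_t|\le C\sqrt{s_t}.$$

With probability tending to one, $s_t$ never again exceeds $N^{-9}$, and

$$\sum_{t\ge N^2}\big(|m_{t+1}-m_t|+ts_t\big)\le e^{-N/10}.\tag{24}$$

Since $\delta$ is arbitrary, part 2 follows.

**Step 4: loss of variance.** Put $\bar s_t=\mathbb E[s_t\mathbf 1_{t<\rho}]$. By (21) and Jensen's inequality,

$$\bar s_{t+1}\le(1-\lambda)\bar s_t-\bar s_t^2/d,\qquad\lambda=(1-o(1))/N.$$

Thus $1/\bar s_{t+1}\ge(1+\lambda)/\bar s_t+1/d$, and

$$\bar s_t\le\frac{d\lambda}{(1+\lambda)^{t-t_1}-1}.\tag{25}$$

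Combine this with (24) and let $\delta,\gamma\to0$. This proves the inequality in part 1.

If $\mathrm{TV}(K\nu_t,\pi_t)\to0$ in probability, then (20) and lower semicontinuity of the variance give $\min\{ts_t,d\}\to d$ in probability. This contradicts $\tau/(e^\tau-1)<1$.

**Step 5: the limiting error.** Fix $\delta=1/100$, and let $\alpha\in(0,1)$ be chosen below. By (25), there is a time $t_2=\lceil\tau N\rceil$, with $\tau$ depending on $\alpha$, such that $s_{t_2}\le\alpha/N$ with probability at least $0.9$.

The relative increments $x_t=s_{t+1}/s_t-1$ are $o(1)$ on good steps. Using $\log(1+x_t)\ge x_t-x_t^2$ with (21) and (23), we find that $\log(s_{t_2}/s_{t_1})$ is bounded below in probability. So, with probability at least $1/2$,

$$c_\alpha/N\le s:=s_{t_2}\le\alpha/N,\qquad|m_{t_2}|\le C/\sqrt N,\qquad t_2<\rho.$$

Condition on such a history. As in Step 2, $\rho=N^2$ with probability $1-o(1)$. Put

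$$Z_t=\sum_{t_2\le r<t\wedge\rho}U_r,\qquad\Gamma=|m_{t_2}|+\sqrt s.$$

In the rest of the proof, $c,C,c_0,c_1$ do not depend on $\alpha$.

By (23), $\mathbb E|Z_\rho|^2\le3s$. Let $\rho'$ be the minimum of $\rho$, the time $t_2+\lfloor c_0N\rfloor$, and the exit time of $s_t$ from $[s/2,2s]$. For small $c_0$, (21) and Doob's inequality show that $\rho'=t_2+\lfloor c_0N\rfloor$ with probability at least $1/2$. Hence $\mathbb E|Z_{\rho'}|^2\ge cs$.

Burkholder's inequality gives $\mathbb E|Z_{\rho'}|^4\le Cs^2$. By optional stopping and Hölder's inequality,

$$\mathbb E|Z_\rho|\ge\mathbb E|Z_{\rho'}|\ge c\sqrt s.$$

Since $Z_\rho$ is centered, $|m_{t_2}+Z_\rho|$ has mean at least $c\Gamma$ and second moment at most $C\Gamma^2$. The Paley–Zygmund inequality gives

$$\mathbb P\big(|m_{t_2}+Z_\rho|\ge c_1\Gamma\big)\ge c_1.\tag{26}$$

It remains to bound the other terms of (22). For $A\ge1$, outside an event of probability $C/A$, the following hold from $t_2$ to $\rho$:

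$$\sup s_t\le As,\qquad\sum s_t\le A\alpha,\qquad\sup|Z_t|\le A\sqrt s.$$

The martingale $\sum\Sigma_t(\nabla\ell_{t+1}-\nabla R)(m_t)$ then has predictable variation at most $CA^2\alpha s$. Its supremum is therefore at most $A^2\sqrt{\alpha s}$, outside a further event of probability $C/A$. The drift $\sum\Sigma_t\nabla R(m_t)$ is at most $GA\alpha\sup|m_t|$, and the remainders sum to $o(\sqrt s)$.

For small $\alpha$, these bounds first give $\sup|m_t|\le CA\Gamma$, and then

$$|m_\rho-m_{t_2}-Z_\rho|\le CA^2\sqrt\alpha\,\Gamma.$$

Choose $A$ so that the exceptional probability is at most $c_1/4$. Then choose $\alpha$ so that the last bound is at most $c_1\Gamma/2$. Since $\Gamma\ge\sqrt{c_\alpha/N}$, part 3 follows from (24) and (26). ∎

Theorems 2 and 3 identify $t=o(N)$ as the exact range in which the particle filter recovers the posterior. However long it runs, its final error has the order attained by maximum likelihood on $N$ observations.

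## 7 Conclusion and Discussion

We have separated two sources of error in the Liu–West filter. The bias of kernel shrinkage vanishes for every fixed $a<1$. Sampling errors in the mean and covariance accumulate, and they stop the learning after order $N$ observations. Matching these two moments extends the guarantee to every polynomial horizon.

The results are asymptotic, with constants that depend on the dimension and on $a$. They concern filters that resample at every step, without look-ahead weights. They do not cover multimodal likelihoods, latent Markov states, or resampling triggered by the effective sample size.
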